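\documentclass{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{fullpage}
\usepackage{hyperref}

\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ball}{\mathrm{B}(0,1)}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{proposition}{Proposition}

\begin{document}

\title{The Optimal Exponent of Margin Transformation for\\ Bandit Multiclass Linear Classification}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study online classification into $K$ classes with bandit feedback. Beygelzimer et al.\ [ICML'19] used the rational kernel to turn weak linear separability with margin $\gamma$ into strong separability. Fakcharoenphol and Prompak extended this to classes that form $L$ groups, with new margin $2^{-\tilde O(\gamma^{-1/2}\log L)}$. We show that the right power of $1/\gamma$ in the exponent is $2/5$. For every $L$, including the ungrouped case $L=K$, the same kernel and algorithm give $K\cdot 2^{O(\gamma^{-2/5}\log^2(2/\gamma))}$ expected mistakes. We also prove a converse that applies to all kernels. For $L\ge3$, the logarithm of our margin is optimal up to a factor $O(\log(1/\gamma))$, and up to a constant factor when $L\le\gamma^{-2/5+\epsilon}$. The degree of our separating polynomials is optimal up to a constant factor for every $L\ge 3$.
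\end{abstract}

\section{Introduction}

In online multiclass classification, a learner sees a vector $x_t$ in round $t$ and guesses which of $K$ classes it belongs to. Under \emph{bandit feedback}~\cite{KST} it is then told only whether the guess was right. Suppose that the examples lie in the unit ball and that some linear classifier gives the correct class a lead of $\gamma$ over all other classes. This is called \emph{weak} linear separability. With full feedback, $O(1/\gamma^2)$ mistakes suffice~\cite{CS}. With bandit feedback, Daniely and Helbertal~\cite{DH} obtain $\tilde O(K/\gamma^2)$ mistakes, but by an inefficient algorithm.

Beygelzimer, P\'al, Sz\"or\'enyi, Thiruvenkatachari, Wei, and Zhang~\cite{BPS} found an efficient algorithm whose mistake bound depends on neither the dimension nor the horizon. It needs \emph{strong} separability, where one hyperplane cuts each class off from the rest. Building on Klivans and Servedio~\cite{KS}, they proved that the rational kernel turns a weak margin $\gamma$ into a strong margin $\gamma'$, with $\log(1/\gamma')$ roughly $\min\{K\log^2(1/\gamma),\gamma^{-1/2}\log K\}$. Fakcharoenphol and Prompak~\cite{FP} let the classes form $L$ groups, each split into classes along one direction, and replaced $\log K$ by $\log L$ in the second expression. In both papers the worst case over the number of classes or groups is at least of order $\gamma^{-1/2}$.

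In this paper we lower $\gamma^{-1/2}$ to $\gamma^{-2/5}$ and prove that no kernel gives a smaller power. The gain comes from a part of the definition that the earlier proofs use only to bound each weight vector separately: the squared norms of the weight vectors \emph{sum} to at most one. At most $\tau^{-2}$ vectors are longer than $\tau$, and we pay for each of these with a rational function. The remaining vectors are handled together by Chebyshev polynomials of degree about $\sqrt{\tau/\gamma}$. The two costs agree at $\tau=\gamma^{1/5}$. The converse rests on a sharp degree lower bound for intersections of $k$ halfspaces.

The closest earlier lower bounds that we know are the following. Sherstov~\cite{She13} proved that the intersection of two majorities on $n$ bits has threshold degree $\Omega(\log n)$. For two halfspaces with a margin, quasi-polynomial lower bounds are known for sign-rank~\cite{BMT} (see also~\cite{BJ}) and for correlational queries~\cite{DMRT}. For $k$ halfspaces in $\R^d$, Tiegel~\cite{Tie} proved a statistical query bound of $d^{\Omega(k)}$. Our converse gives the exponent $L\log L\log^2(1/\gamma)$ for $3\le L\le\gamma^{-2/5+\epsilon}$.

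Two recent algorithms concern different models. Mousavi-Hosseini and Erdogdu~\cite{ME} reach $\tilde O(K/\gamma^2)$ mistakes efficiently, but their learner may test an exploratory label in addition to its prediction, which is not allowed here. Patel and Vempala~\cite{PV} PAC learn polyhedra with a margin in time exponential in about $\sqrt d$.

Section~\ref{sec:def} fixes the setting and recalls the earlier bounds. Section~\ref{sec:main} states and proves the results. The two technical theorems are proved in Sections~\ref{sec:sep} and~\ref{sec:deg}.

\section{Definitions and problem settings}\label{sec:def}

Write $[K]=\{1,\dots,K\}$, and let $\ball$ be the closed unit ball of $\R^d$. Throughout, $0<\gamma<1$. Implied constants are absolute unless stated otherwise.

\subsection{Linear separability}

Consider examples $(x_1,y_1),\dots,(x_T,y_T)$ in an inner product space, with labels in $[K]$. Both notions of~\cite{BPS} ask for vectors $w_1,\dots,w_K$ with $\sum_i\|w_i\|^2\le1$. \emph{Weak separability with margin $\gamma$} means that $\ip{w_{y_t}}{x_t}\ge\ip{w_i}{x_t}+\gamma$ for all $t$ and all $i\ne y_t$. \emph{Strong separability with margin $\gamma$} means that $\ip{w_{y_t}}{x_t}\ge\gamma/2$ and $\ip{w_i}{x_t}\le-\gamma/2$ for all $t$ and all $i\neq y_t$.

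Let $g:[K]\to[L]$ assign classes to groups. The examples are \emph{group weakly separable with margin $\gamma$} if there are vectors $u_1,\dots,u_L$ and $u'_1,\dots,u'_L$, with $\sum_j\|u_j\|^2\le1$ and $\sum_j\|u'_j\|^2\le1$, for which the three conditions below hold. We call $\ip{u'_{g(y_t)}}{x_t}$ the \emph{position} of example $t$.
\begin{enumerate}
\item[(G1)] $\ip{u_{g(y_t)}}{x_t}\ge\ip{u_j}{x_t}+\gamma$ for all $t$ and all $j\ne g(y_t)$.
\item[(G2)] Positions of examples from different classes of one group differ by at least $2\gamma$.
\item[(G3)] Within a group, no position of one class lies between two positions of another class.
\end{enumerate}
Weak separability is the special case in which each group is a single class.

The definition in~\cite{FP} lists only (G1) and (G2). Lemma~1 there asserts (G3) as a consequence, and the proof of the main theorem uses it. In fact (G3) does not follow, so we make it explicit. Section~\ref{sec:inter} shows that the theorem of~\cite{FP} fails without (G3), and determines the correct bound in that case too.

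\subsection{Kernel methods}

The \emph{rational kernel}~\cite{SSS} on $\ball$ is $\mathcal K(x,x')=(1-\frac12\ip{x}{x'})^{-1}$. It equals $\ip{\phi(x)}{\phi(x')}$, where $\phi:\ball\to\ell_2$ has one coordinate for each multi-index $\alpha$:
\[
\phi(x)_\alpha=2^{-|\alpha|/2}\binom{|\alpha|}{\alpha}^{1/2}x^\alpha .
\]
Here $\binom{|\alpha|}{\alpha}$ is the multinomial coefficient. Note that $\|\phi(x)\|^2\le2$.

\subsection{Multiclass linear classification}

The {\sc Kernelized Bandit Algorithm} of~\cite{BPS} keeps a list $J_i$ of signed examples for each class $i$, initially empty. In round $t$ the score of class $i$ is $\sum_{(x,s)\in J_i}s\,\mathcal K(x,x_t)$.
\begin{itemize}
\item If some class has a nonnegative score, the algorithm predicts such a class. If this is wrong, it appends $(x_t,-1)$ to the list of that class.
\item Otherwise it predicts a uniformly random class. If this is right, it appends $(x_t,+1)$ to the list of that class.
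\end{itemize}
The running time is polynomial in $d$, $K$ and $T$. The algorithm needs to know neither $\gamma$ nor the groups.

If the mapped examples have strong margin $\gamma'$, the algorithm makes $O(K/\gamma'^2)$ mistakes in expectation~\cite[Theorem~4]{BPS}. For weakly separable examples,~\cite[Theorem~5]{BPS} gives $\gamma'=\max\{\gamma_1,\gamma_2\}$, where
\begin{equation}\label{eq:old}
\ln\frac1{\gamma_1}=\Theta\Big(\gamma^{-1/2}\ln K\,\ln\frac{2\ln (2K)}{\gamma}\Big),\qquad
\ln\frac1{\gamma_2}=\Theta\Big(K\ln K\,\ln\frac2\gamma\,\ln\frac K\gamma\Big).
\end{equation}
The main theorem of~\cite{FP} is the analogue of $\gamma_1$ for groups, with $L+1$ in place of $K$.

\subsection{Our contribution}

Our bounds are expressed through three quantities:
\[
\ell=\min\{L,\gamma^{-2/5}\},\qquad
\Delta=1+\ln\frac1{\gamma\,\ell^{5/2}},\qquad
D=\ell\,\ln(2\ell)\,\Delta .
\]
The function $t(1+\frac52\ln\frac1t)^2$ is bounded on $(0,1]$. Taking $t=\ell\gamma^{2/5}$ gives
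\begin{equation}\label{eq:D}
D\le D\Delta=O\big(\gamma^{-2/5}\ln(2\ell)\big)=O\big(\gamma^{-2/5}\ln(2/\gamma)\big).
\end{equation}
For $L\ge3$ and small $\gamma$, we show that the degree needed to separate one class from the rest is $\Theta(D)$ in the worst case. Apart from an unavoidable term in $K$, the rational kernel achieves $\ln(1/\gamma')=O(D\ln(2/\gamma))$, while every kernel has $\ln(1/\gamma')=\Omega(D\Delta)$. The two main ranges are shown below; the constants in the first row depend on $\epsilon>0$.
\begin{center}
\renewcommand{\arraystretch}{1.3}
\begin{tabular}{c|c|c|c}
 & degree & $\ln(1/\gamma')$, rational kernel & $\ln(1/\gamma')$, every kernel\\\hline
$3\le L\le\gamma^{-2/5+\epsilon}$ & $\Theta(L\ln L\ln\frac1\gamma)$ & $O(L\ln L\ln^2\frac1\gamma)$ & $\Omega(L\ln L\ln^2\frac1\gamma)$\\
$L\ge\gamma^{-2/5}$ & $\Theta(\gamma^{-2/5}\ln\frac1\gamma)$ & $O(\gamma^{-2/5}\ln^2\frac1\gamma)$ & $\Omega(\gamma^{-2/5}\ln\frac1\gamma)$
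\end{tabular}
\end{center}
By~\eqref{eq:D}, our exponent is smaller than that of~\cite{FP} by a factor $\Omega(\gamma^{-1/10})$ for every $L$. In the ungrouped case it improves on both bounds in~\eqref{eq:old} when $K\gg\gamma^{-2/5}$. For $3\le K\le\gamma^{-2/5+\epsilon}$ it has the same order as $\ln(1/\gamma_2)$, and what is new there is that this order is optimal.

A factor $\ln(1/\gamma)$ remains open in the second row. The lower bounds concern degrees and margins; they are not mistake lower bounds for arbitrary efficient algorithms.

\section{Main result}\label{sec:main}

\begin{theorem}[Margin transformation]\label{thm:main}
There is an absolute constant $C$ with the following property. If examples in $\ball\times[K]$ are group weakly separable with $L$ groups and margin $\gamma$, then their images under $\phi$ are strongly separable with margin
\[
\gamma'=\big(K+(2/\gamma)^{CD}\big)^{-1/2}\ \ge\ \Big(K+2^{O(\gamma^{-2/5}\log^2(2/\gamma))}\Big)^{-1/2}.
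\]
The separating functions are polynomials of degree $O(D)$. If every class occurs among the examples, the term $K$ can be dropped.
\end{theorem}

\begin{corollary}[Mistake bound]\label{cor:main}
On such examples, the expected number of mistakes of the {\sc Kernelized Bandit Algorithm} is at most
\[
K\cdot(2/\gamma)^{O(D)}\le K\cdot2^{O(\gamma^{-2/5}\log^2(2/\gamma))}.
\]
\end{corollary}

In general the term $K$ in Theorem~\ref{thm:main} is necessary, although it is absent from the statement in~\cite{FP}. Each of the $K$ separating vectors has norm at least $\gamma'/\sqrt8$, so $\gamma'\le\sqrt{8/K}$. The next theorem addresses the other term.

\begin{theorem}[Optimality]\label{thm:opt}
There are absolute constants $c,\gamma_0>0$ such that the following hold for $L\ge3$, $\gamma\le\gamma_0$ and $d\ge\gamma^{-3}$.
\begin{enumerate}
\item There are examples in $\ball\times[L]$, weakly separable with margin $\gamma$, and a class such that every polynomial that is positive on this class and negative on the other examples has degree at least $cD$.
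\item Let $\Phi$ be any map from $\ball$ to an inner product space with $\|\Phi(x)\|^2\le2$. There are examples in $\ball\times[L]$, weakly separable with margin $\gamma$, whose images under $\Phi$ are not strongly separable with any margin larger than $e^{-cD\Delta}$.
\end{enumerate}
\end{theorem}

\subsection{Intra-group boundaries}

We say that a class or a group \emph{occurs} if it contains an example.

\begin{lemma}\label{lem:struct}
Under (G1) and (G2), at most $1+4/\gamma^2$ groups and at most $10/\gamma^3$ classes occur. Suppose that (G3) holds too, and let $b_y,t_y\in[-1,1]$ be the least and the greatest position of an occurring class $y$. Then every example from another class of the same group has position at most $b_y-2\gamma$ or at least $t_y+2\gamma$.
\end{lemma}

\begin{proof}
If groups $j\ne j'$ occur, then $\|u_j-u_{j'}\|\ge\gamma$ by (G1). So all occurring groups but one have $\|u_j\|\ge\gamma/2$, and there are at most $4/\gamma^2$ such vectors. Positions lie in $[-1,1]$, so by (G2) a group has at most $1+1/\gamma$ occurring classes. For the last claim, (G3) puts the position outside $[b_y,t_y]$, and (G2) keeps it at distance $2\gamma$ from both endpoints.
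\end{proof}

\subsection{Margin transformation}

We use a norm on polynomials that behaves well under products. For $p=\sum_\alpha p_\alpha x^\alpha$, let
\[
[p]_n=\Big(\sum_{|\alpha|=n}p_\alpha^2\Big/\binom n\alpha\Big)^{1/2},\qquad N(p)=\sum_{n\ge0}2^{n/2}[p]_n .
\]
Here $[p]_n$ is the Bombieri norm~\cite{BBEM} of the part of degree $n$. For an affine function, $N(b+\ip v\cdot)=|b|+\sqrt2\|v\|$.

\begin{lemma}[Norm bound]\label{lem:norm}
We have $N(pq)\le N(p)N(q)$. Moreover, $p(x)=\ip{c}{\phi(x)}$ for some $c\in\ell_2$ with $\|c\|\le N(p)$.
\end{lemma}

\begin{proof}
A tensor $A$ represents the degree-$n$ part of $p$ as $\ip{A}{x^{\otimes n}}$ exactly when, for each $\alpha$, its $\binom n\alpha$ entries of type $\alpha$ sum to $p_\alpha$. By Cauchy--Schwarz, $[p]_n$ is the least Frobenius norm of such a tensor. Taking tensor products gives $[pq]_n\le\sum_{i+j=n}[p]_i[q]_j$, which proves the first claim. For the second, take $c_\alpha=2^{|\alpha|/2}\binom{|\alpha|}{\alpha}^{-1/2}p_\alpha$. Then $\|c\|^2=\sum_n2^n[p]_n^2\le N(p)^2$.
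\end{proof}

The polynomials come from the following theorem, which is proved in Section~\ref{sec:sep}.

\begin{theorem}[Halfspaces with decaying weights]\label{thm:sep}
Let $2\le m\le\min\{L+1,\,2+4/\gamma^2\}$, and let $f_1,\dots,f_m$ be affine functions with $N(f_j)\le3$. Suppose that $f_j(x)=\ip{u-v_j}{x}$ for $j\ge3$, where $\|u\|\le1$ and $\|v_j\|\le2/\sqrt j$. Then there are polynomials $P,Q$ of degree $O(D)$, with $N(P),N(Q)\le(2/\gamma)^{O(D)}$, such that for all $x\in\ball$:
\begin{enumerate}
\item $P(x)\ge0$ and $Q(x)\ge1$;
\item $P(x)\le Q(x)/4$ if $f_j(x)\ge0$ for all $j$;
\item $P(x)\ge2Q(x)$ if $f_j(x)\le-\gamma$ for some $j$.
\end{enumerate}
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Fix an occurring class $y$ and put $u=u_{g(y)}$. List the vectors $u_j$ of the other occurring groups as $v_3,\dots,v_m$, in order of nonincreasing norm. Then $\|v_j\|\le(j-2)^{-1/2}\le2/\sqrt j$. Set
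\[
f_1(x)=\ip{u'_{g(y)}}{x}-b_y,\qquad f_2(x)=t_y-\ip{u'_{g(y)}}{x},\qquad f_j(x)=\ip{u-v_j}{x}\quad(j\ge3).
\]
By Lemma~\ref{lem:struct}, the hypotheses of Theorem~\ref{thm:sep} hold. On class $y$, all $f_j$ are nonnegative. On any other example some $f_j$ is at most $-\gamma$: this follows from Lemma~\ref{lem:struct} within the group of $y$, and from (G1) outside it. Hence $p_y=Q-P$ satisfies
\begin{equation}\label{eq:half}
p_y(x_t)\ge\tfrac12\ \text{ if }y_t=y,\qquad p_y(x_t)\le-\tfrac12\ \text{ if }y_t\ne y.
\end{equation}
For a class that does not occur, $p_y=-1$ satisfies~\eqref{eq:half}.

Let $c_y$ represent $p_y$ as in Lemma~\ref{lem:norm}. The occurring classes contribute at most $10\gamma^{-3}(2/\gamma)^{O(D)}\le(2/\gamma)^{CD}$ to $\sum_y\|c_y\|^2$, since $D\ge\ln2$. Each other class contributes $1$. So the vectors $w_y=\gamma'c_y$ witness strong separability with margin $\gamma'$. The second bound on $\gamma'$ follows from~\eqref{eq:D}.
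\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:main}]
Every addition to $J_y$ is a Perceptron update for the problem ``$y$ against the rest'', made when the score is zero or has the wrong sign. By~\eqref{eq:half}, $\|\phi\|^2\le2$ and the Perceptron convergence theorem, $|J_y|\le8\|c_y\|^2$. Put $U=8(2/\gamma)^{CD}$. There are at most $8K+U$ negative updates. There are at most $U$ positive updates, because only occurring classes receive them.

Every mistake in a round without a random guess causes a negative update. Every random guess causes a positive update with conditional probability $1/K$, so the expected number of random guesses is at most $KU$. The total is at most $8K+U+KU$.
\end{proof}

\subsection{Separating polynomials}\label{sec:sep}

Let $T_n$ be the Chebyshev polynomial of degree $n$. We use the following standard facts~\cite{Riv}. First, $|T_n|\le1$ on $[-1,1]$. Second, $T_n(z)\ge1+n^2(z-1)$ for $z\ge1$. Third, a polynomial of degree at most $n$ that is bounded by $1$ on $[-1,1]$ is bounded by $T_n(z)\le(2z)^n$ at each $z\ge1$.

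For polynomials $A$ and $S$, the expressions $t_n=S^nT_n(A/S)$ satisfy $t_0=1$, $t_1=A$ and $t_{n+1}=2At_n-S^2t_{n-1}$. By induction, $t_n$ is a polynomial with
\begin{equation}\label{eq:hom}
\deg t_n\le n\max\{\deg A,\deg S\},\qquad N(t_n)\le\big(3\max\{N(A),N(S)\}\big)^n .
\end{equation}

We add up one rational function per halfspace and clear denominators, as Beigel, Reingold, and Spielman~\cite{BRS} did. Each function is the product of a Chebyshev factor, as in~\cite{KS}, and factors on a geometric scale, as in Newman~\cite{New}. Giving the numerator a much larger degree than the denominator is also the idea behind Sherstov's hybrid approximants~\cite{She14}.

\begin{lemma}\label{lem:h}
Let $n\ge1$ and $a\ge0$ be integers, and let $\rho>0$ satisfy $2^a\rho n^2\ge1$. Put $\xi_b=2^b\rho$ and
\[
h(z)=T_n(1-z)^2\prod_{b=0}^{a-1}\frac{z^2-\xi_bz+\xi_b^2}{z^2+\xi_bz+\xi_b^2}.
\]
Then $h\ge0$ on $\R$, $h\le1$ on $[0,1]$, and $h\ge2$ on $(-\infty,-\rho]$.
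\end{lemma}

\begin{proof}
Every factor is nonnegative, is at most $1$ on $[0,1]$, and is at least $1$ on $(-\infty,0]$. Let $z\le-\rho$. If $|z|\ge n^{-2}$, then $T_n(1-z)\ge2$. Otherwise $t=|z|/\xi_b\in[1,2]$ for some $b<a$, and factor $b$ equals $(t^2+t+1)/(t^2-t+1)\ge7/3$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sep}]
\emph{Levels.} Let $I=\lceil\log_{32}(1/\gamma)\rceil$. Then $1\le32^I\gamma<32$ and $\gamma^{-2/5}\le4^I\le4\gamma^{-2/5}\le4/\gamma$. Give the index $j$ the level $i(j)=\min\{\lfloor\log_4j\rfloor,I\}$. All levels are at most $i^*=\min\{\lfloor\log_4(L+1)\rfloor,I\}$, and a level $i<I$ has at most $3\cdot4^i$ indices. On a level $i\ge1$ we have $\|v_j\|\le\tau_i:=2^{1-i}$.

The common vector $u$ may be long, so $f_j$ need not be small even on a high level. We therefore divide $f_j$ by a polynomial that is shared by its whole level. With $s=\ip ux$, let
\[
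S_0=3,\qquad S_i=2(\tau_i+s^2/\tau_i)\quad(i\ge1),\qquad\rho_i=2^i\gamma/20 .
\]
We claim that for $x\in\ball$ and $j$ of level $i$,
\begin{equation}\label{eq:scale}
|f_j|\le S_i,\qquad\text{and}\qquad f_j\le-\gamma\ \Longrightarrow\ f_j/S_i\le-\rho_i .
\end{equation}
For $i=0$ this follows from $|f_j|\le N(f_j)\le3$. For $i\ge1$ we have $|f_j|\le|s|+\tau_i\le S_i$. For the implication there are two cases.
\begin{itemize}
\item If $|s|\le2\tau_i$, then $S_i\le10\tau_i=\gamma/\rho_i$.
\item If $|s|>2\tau_i$, then $|f_j|\ge|s|/2$ and $S_i\le5s^2/(2\tau_i)$. So $|f_j|/S_i\ge\tau_i/5\ge\rho_i$, using $|s|\le1$ and $4^i\gamma\le4$.
\end{itemize}

\emph{The rational function.} Let $h_i$ be the function of Lemma~\ref{lem:h} with parameters $\rho_i$, $n_i=5\cdot4^i$ and $a_i=5(I-i)$. The lemma applies because $2^{a_i}\rho_in_i^2=\frac54\,32^I\gamma\ge1$. With $r=\lceil\log_2(8m)\rceil$, define
\[
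F=\frac1{4m}\sum_{j=1}^m h_{i(j)}\big(f_j/S_{i(j)}\big)^r .
\]
Then $F\ge0$ on $\ball$. By~\eqref{eq:scale}, $F\le1/4$ if all $f_j\ge0$, and $F\ge2$ if some $f_j\le-\gamma$.

\emph{Clearing denominators.} For $j$ of level $i$ and $0\le b<a_i$, put $\xi=2^b\rho_i\in[\gamma/20,2]$ and $q^\pm_{j,b}=f_j^2\pm\xi f_jS_i+\xi^2S_i^2$. Let
\[
Q_0=\Big(\prod_{i=0}^{i^*}S_i^{2n_i}\ \prod_{j=1}^m\ \prod_{b<a_{i(j)}}q^+_{j,b}\Big)^r,\qquad P_0=FQ_0 .
\]
The $j$th summand of $4mP_0$ is obtained from $Q_0$ by two replacements inside the bracket. With $i=i(j)$, the power $S_i^{2n_i}$ becomes $\big(S_i^{n_i}T_{n_i}((S_i-f_j)/S_i)\big)^2$, and each $q^+_{j,b}$ becomes $q^-_{j,b}$. So $P_0$ is a polynomial.

Counted with multiplicity, the number of factors $S_i$ and $q^+_{j,b}$ in $Q_0$ is at most
\[
r\sum_{i=0}^{i^*}4^i\big(10+15(I-i)\big)=O\big(r\,4^{i^*}(1+I-i^*)\big).
\]
The size of level $I$ plays no role here, because $a_I=0$. We have $\ell/4\le4^{i^*}\le4\ell$, so $I-i^*\le\log_4(16\gamma^{-2/5}/\ell)=O(\Delta)$. Also $m\le6\ell^5$, so $r=O(\ln(2\ell))$. Thus there are $O(D)$ factors.

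Each factor has degree at most $4$. Since $\sqrt\gamma\le\tau_i\le1$ for $1\le i\le I$, we have $N(S_i)\le6/\gamma$, and hence $N(q^\pm_{j,b})\le(2/\gamma)^{O(1)}$. By Lemma~\ref{lem:norm} and~\eqref{eq:hom}, both $P_0$ and $Q_0$ have degree $O(D)$ and norm at most $(2/\gamma)^{O(D)}$.

Finally, $S_i\ge\gamma$ and $q^+_{j,b}\ge\frac34\xi^2S_i^2$, so $Q_0\ge(\gamma/2)^{O(D)}$ on $\ball$. Multiplying $P_0$ and $Q_0$ by the same constant $(2/\gamma)^{O(D)}$ gives $P$ and $Q$.
\end{proof}

\subsection{A matching degree bound}\label{sec:deg}

We now turn to Theorem~\ref{thm:opt}. Let $k\ge1$ and $R>1$, and split the coordinates of $\R^{2k}$ into the blocks $\{1,\dots,k\}$ and $\{k+1,\dots,2k\}$. Let $Y$ be the set of points $y\in\R^{2k}$ such that
\begin{itemize}
\item $\|y\|_1\le34k^2R$,
\item every coordinate lies in $[-R,-1/R]\cup[1/R,\infty)$, and
\item each block has at most one negative coordinate.
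\end{itemize}
Let $Y^+$ consist of the points of $Y$ with no negative coordinate, and let $Y^-=Y\setminus Y^+$.

\begin{theorem}[Degree of an intersection]\label{thm:deg}
There are absolute constants $c_1>0$ and $R_0\ge6e^4$ such that, for all $k\ge1$ and $R\ge R_0$, every polynomial that is positive on $Y^+$ and negative on $Y^-$ has degree greater than $c_1k\ln(2k)\ln R$.
\end{theorem}

The proof has two ingredients. The first is that polynomials cannot tell a log-normal weight on the negative axis from an oscillating log-normal weight on the positive axis. This is a variant of Stieltjes' example of an indeterminate moment problem~\cite{Sti}. The second is an extremal choice of product measure, which controls the error made by truncating these weights.

We use the parameters
\[
\theta=\ln R,\quad m=\lceil k/2\rceil,\quad H=\sqrt{m+\tfrac12},\quad\beta=\frac{2\ln H}{\pi^2},\quad a=\frac{\beta\theta}{16},\quad\Lambda=32k^2R,
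\]
and the error terms
\[
\varepsilon=2\pi e^{-\beta\theta^2/2},\qquad\eta=26\,\varepsilon R^{4a}=52\pi e^{-\beta\theta^2/4}.
\]
We have $\beta\ge0.04$ and $\beta\ge\ln(2k)/40$. So we can fix an absolute $R_0\ge6e^4$ such that $R\ge R_0$ implies
\begin{equation}\label{eq:R0}
e^a\ge4e^{\beta/4}\qquad\text{and}\qquad\eta\le1/(20k^2).
\end{equation}

Define a measure $\mu$ and a signed measure $\kappa$ on $[1/R,R]$ by
\[
\mu(q)=\int_{-\theta}^\theta q(e^s)e^{-\beta s^2/2}\,ds,\qquad
\kappa(q)=\int_{-\theta}^\theta q(e^s)e^{-\beta s^2/2}\cos(\pi\beta s)\,ds .
\]
Both have total variation at most $\sqrt{2\pi/\beta}\le13$. The measure $\nu=\mu+\kappa$ is nonnegative. For a polynomial $q$ in one or two variables, let $\|q\|_R$ be the maximum of $|q|$ over complex arguments of modulus at most $R$.

\begin{lemma}[Reflection]\label{lem:refl}
Let $q$ be a real polynomial.
\begin{enumerate}
\item If $q$ is univariate and $q\le0$ on $[-R,-1/R]$, then $\nu(q)\le(1-H^{-2})\mu(q)+2\varepsilon\|q\|_R$.
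\item If $q$ is bivariate and $q\le0$ on $[-R,-1/R]^2$, then $(\kappa\otimes\kappa)(q)\le26\,\varepsilon\|q\|_R$.
\end{enumerate}
\end{lemma}

\begin{proof}
A bar denotes the reflection of a measure about $0$. For any real univariate $q$, integrate the entire function $q(e^s)e^{-\beta(s-\mathrm i\pi)^2/2}$ around the rectangle with corners $\pm\theta$ and $\pm\theta+\mathrm i\pi$. Traversed from left to right, the top side gives $\bar\mu(q)$. The bottom side has real part $H\kappa(q)$, since $e^{\beta\pi^2/2}=H$. Each vertical side contributes at most $\pi He^{-\beta\theta^2/2}\|q\|_R$ in modulus. So, as linear functionals on polynomials,
\begin{equation}\label{eq:refl}
\kappa=H^{-1}\bar\mu+\mathcal E,\qquad|\mathcal E(q)|\le\varepsilon\|q\|_R .
\end{equation}

In part 1 we have $\bar\nu(q)\le0$. Applying~\eqref{eq:refl} to $q(-\,\cdot)$ therefore gives
\[
\bar\mu(q)\le-\bar\kappa(q)\le-H^{-1}\mu(q)+\varepsilon\|q\|_R .
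\]
Substitute this into $\nu(q)=\mu(q)+H^{-1}\bar\mu(q)+\mathcal E(q)$.

In part 2, write $\kappa\otimes\kappa=H^{-2}\bar\mu\otimes\bar\mu+H^{-1}\bar\mu\otimes\mathcal E+\mathcal E\otimes\kappa$. On $q$, the first term is nonpositive and each of the other two is at most $13\varepsilon\|q\|_R$.
\end{proof}

To bound $\|q\|_R$ we use an inequality of Bernstein--Walsh type for the weight
\[
W(z)=e^{2a}(1+z)^ae^{kaz/\Lambda},\qquad z\ge0 .
\]

\begin{lemma}[Growth]\label{lem:growth}
Let $q$ be a complex univariate polynomial of degree $n\le ka$ with $|q(1+z)|\le W(z)$ for all $z\ge0$. Then $\|q\|_R\le R^{2a}$.
\end{lemma}

\begin{proof}
Let $z(w)=-\Lambda(1-w)^2/(4w)$. With the principal branch of the power, the function
\[
G(w)=w^n\,q(1+z(w))\,e^{-ka(1-w)/2}\big(1+\sqrt\Lambda(1-w)/2\big)^{-2a}
\]
is analytic on the closed unit disc. For $|w|=1$ we have $z(w)=\frac\Lambda4|1-w|^2=\frac\Lambda2\operatorname{Re}(1-w)\ge0$. There the last two factors have moduli at most $e^{-kaz(w)/\Lambda}$ and $(1+z(w))^{-a}$. So $|G|\le e^{2a}$ on the circle, and hence on the disc.

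Let $|\zeta|\le R$. The two roots of $z(w)=\zeta-1$ have product $1$, so one of them satisfies $0<|w|\le1$. For this root, $|1-w|^2\le8R/\Lambda=1/(2k)^2$. Therefore
\[
|q(\zeta)|\le e^{2a}\big(1-\tfrac1{2k}\big)^{-n}e^{a/4}\big(1+\sqrt{2R}\big)^{2a}\le e^{4a}(6R)^a\le R^{2a}.\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:leg}
If $q$ has $b$ variables and degree at most $n$, then $\max_{[1,2]^b}|q|\le6^ne^{ab}\int|q|\,d\mu^{\otimes b}$.
\end{lemma}

\begin{proof}
Expand $q$ in products of Legendre polynomials for $[1,2]$, normalized to have maximum modulus $1$. There are $\binom{n+b}b\le2^{n+b}$ terms. The coefficient with index $\alpha$ has modulus at most $\prod_j(2\alpha_j+1)\int_{[1,2]^b}|q|\le3^n\int_{[1,2]^b}|q|$. The density of $\mu$ on $[1,2]$ is at least $e^{-\beta/4}/2$. Now use~\eqref{eq:R0}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:deg}]
Suppose that $p$ has the stated signs and has degree $n\le ka/28$. We derive a contradiction. This suffices because $a\ge\ln(2k)\ln R/640$.

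Call a measure on $\R$ \emph{admissible} if it is $\mu$, $\nu$, or a weighted point mass $\delta_{1+z}/W(z)$ with $z\ge0$. Let
\[
M=\max\int|p|\,d(\omega_1\otimes\dots\otimes\omega_{2k}),
\]
where the $\omega_j$ range over admissible measures. The maximum is attained because $W$ grows exponentially, and $M>0$. Fix a maximizer. Let $S$ be the set of coordinates where it uses a point mass, with parameters $z=(z_j)_{j\in S}$. Call the other coordinates \emph{free}.

\emph{Step 1: most coordinates are free.} Let $\omega'$ be the product of the measures on the free coordinates $y'$. Consider the polynomial
\[
\Pi(t)=\int\operatorname{sgn}\big(p(\mathbf 1+z,y')\big)\,p(\mathbf 1+tz,y')\,d\omega'(y'),
\]
which has degree at most $n$. We have $\Pi(1)=M\prod_{j\in S}W(z_j)$. By maximality, $|\Pi(t)|\le M\prod_{j\in S}W(z_j/2)$ for $0\le t\le1/2$. The extremal property of $T_n$ gives $\Pi(1)\le6^n\max_{[0,1/2]}|\Pi|$. Taking logarithms,
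\[
\sum_{j\in S}\Big(a\ln\frac{1+z_j}{1+z_j/2}+\frac{kaz_j}{2\Lambda}\Big)\le n\ln6\le\frac{ka}{14}.
\]
Hence $\sum_{j\in S}z_j\le\Lambda$, and at most $k/(14\ln\frac43)<k/4$ of the $z_j$ are at least $1$.

Suppose that $b$ of the $z_j$ are less than $1$. Apply Lemma~\ref{lem:leg} in these $b$ coordinates and integrate over the others. Since $W\ge e^{2a}$, maximality gives $M\le e^{-2ab}\,6^ne^{ab}M$. So $b\le k/14$.

Thus $|S|<k/2$. The sets $F_1,F_2$ of free coordinates in the two blocks therefore have at least $m$ elements each.

\emph{Step 2: changing one or two free coordinates.} Keep the point masses on $S$ fixed from now on. If the free coordinates have modulus at most $R$, then $\|y\|_1\le\Lambda+2kR\le34k^2R$. So the norm condition in the definition of $Y$ holds wherever we use the sign of $p$ below.

For $U\subseteq F_1\cup F_2$, let $A(U)$ be the integral of $p$ with $\nu$ on the coordinates in $U$ and $\mu$ on the other free coordinates. These product measures are supported on $Y^+$. Hence $0\le A(U)\le M$, and $A(U^*)=M$ for some $U^*$. We claim that
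\begin{align}
A(U\cup\{j\})&\le(1-H^{-2})A(U)+\eta M,\label{eq:one}\\
A(U\cup\{j,j'\})-A(U\cup\{j\})-A(U\cup\{j'\})+A(U)&\le\eta M.\label{eq:two}
\end{align}
In~\eqref{eq:one}, $j\notin U$ is any free coordinate. In~\eqref{eq:two}, $j\in F_1\setminus U$ and $j'\in F_2\setminus U$.

For~\eqref{eq:one}, integrate $p$ over all coordinates except $j$, using the measures that define $A(U)$. The resulting polynomial $q$ is nonpositive on $[-R,-1/R]$, because the points involved lie in $Y^-$. By maximality, $|q(1+z)|\le MW(z)$ for all $z\ge0$. Lemma~\ref{lem:growth} gives $\|q\|_R\le MR^{2a}$, and Lemma~\ref{lem:refl}(1) gives~\eqref{eq:one}.

For~\eqref{eq:two}, integrate over all coordinates except $j$ and $j'$. The resulting $q$ is nonpositive on $[-R,-1/R]^2$, because $j$ and $j'$ lie in different blocks. Also $|q(1+z,1+z')|\le MW(z)W(z')$. Lemma~\ref{lem:growth}, applied to each variable in turn, gives $\|q\|_R\le MR^{4a}$. The left side of~\eqref{eq:two} equals $(\kappa\otimes\kappa)(q)$, so Lemma~\ref{lem:refl}(2) gives~\eqref{eq:two}.

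\emph{Step 3: the contradiction.} Note that $(1-H^{-2})^m=\big(\frac{2m-1}{2m+1}\big)^m\le1/e$. Iterating~\eqref{eq:one} gives
\[
M=A(U^*)\le A(\emptyset)+2k\eta M,\qquad A(F_1),\,A(F_2)\le M/e+k\eta M .
\]
Order $F_1$ and $F_2$, and sum~\eqref{eq:two} over $(j,j')\in F_1\times F_2$, taking $U$ to consist of the predecessors of $j$ in $F_1$ and of $j'$ in $F_2$. The sum telescopes to
\[
A(F_1\cup F_2)-A(F_1)-A(F_2)+A(\emptyset)\le k^2\eta M .
\]
Since $A(F_1\cup F_2)\ge0$, these inequalities and~\eqref{eq:R0} give
\[
M\le(2/e+5k^2\eta)M\le(2/e+1/4)M<M.\qedhere
\]
\end{proof}

\subsection{Arbitrary kernels}

To pass from degree to margin, we hide the $2k$ relevant directions at random and use a dual witness for Theorem~\ref{thm:deg}. This follows the approach of the pattern matrix method~\cite{She11}.

\begin{proof}[Proof of Theorem~\ref{thm:opt}]
\emph{Parameters.} Let
\[
k=\min\Big\{\Big\lfloor\frac{L-1}2\Big\rfloor,\ \big\lfloor(544R_0^5\gamma)^{-2/5}\big\rfloor\Big\},\qquad
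R=(544\,\gamma k^{5/2})^{-1/5},\qquad\lambda=\frac1{34k^2R^2},
\]
and let $n=\lfloor c_1k\ln(2k)\ln R\rfloor$. For small $\gamma_0$ we have $1\le k\le\ell$, $k=\Theta(\ell)$ and $R\ge R_0$. Since $5\ln R=\Delta+O(1)$ and $\ln R\ge1$, we have $\ln R=\Theta(\Delta)$. Hence $n+1=\Theta(D)$. Also $\|\lambda y\|_1\le1/R$ for all $y\in Y$.

\emph{The dual witness.} Consider the vectors $\pm(y^\alpha)_{|\alpha|\le n}$ for $y\in Y^\pm$. They form a compact set. Its convex hull contains $0$, since otherwise a separating hyperplane would contradict Theorem~\ref{thm:deg}. So there is a finitely supported $\psi:Y\to\R$, with $\psi\ge0$ on $Y^+$ and $\psi\le0$ on $Y^-$, such that
\[
\sum_y|\psi(y)|=1,\qquad\sum_y\psi(y)q(y)=0\quad\text{whenever }\deg q\le n .
\]

\emph{The classifier.} Put $d'=d-1$, and let $v_1,\dots,v_{2k}$ be unit vectors in $\R^{d'}$, to be chosen below. Let $s_j=1/(4R^2\sqrt k)$ in the first block and $s_j=1/(2\sqrt k)$ in the second. Define
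\[
w_j=(-s_jv_j,\,2\gamma)\quad(j\le2k),\qquad w_{2k+1}=(0,\,2\gamma),\qquad w_j=0\quad(2k+1<j\le L).
\]
Then $\sum_j\|w_j\|^2\le\frac12+12k\gamma^2\le1$. Give $y\in Y^+$ the label $2k+1$, and give $y\in Y^-$ the label $\max\{j:y_j<0\}$. For $\|x'\|\le1$, say that the point $x=\frac12(x',1)\in\ball$ \emph{encodes} $y$ if $|\ip{v_j}{x'}-\lambda y_j|\le\gamma$ for all $j\le2k$.

We check that at such a point the label of $y$ leads by at least $\gamma$. Class $2k+1$ has score $\gamma$. Class $j\le2k$ has score $\gamma-s_j\lambda y_j/2$, up to an error of at most $\gamma/4$. Ignore the errors at first.
\begin{itemize}
\item Every class $j\le2k$ differs in score from class $2k+1$ by at least $\lambda/(8R^3\sqrt k)=2\gamma$. Its score is the larger one exactly when $y_j<0$.
\item If both blocks have a negative coordinate, the one in the second block has score at least $\gamma+\lambda/(4R\sqrt k)$, and the one in the first has score at most $\gamma+\lambda/(8R\sqrt k)$.
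\end{itemize}
So among the first $2k+1$ classes the label of $y$ leads by $2\gamma$, and by at least $\gamma$ once the errors are included. Its score is at least $\gamma$, so it also leads the classes with $w_j=0$ by $\gamma$. Thus any finite set of encodings, with these labels, is weakly separable with margin $\gamma$.

\emph{Part 1.} Take the $v_j$ to be standard basis vectors. Use the points $\frac12(\lambda y,0,\dots,0,1)$ for $y$ in the support of $\psi$. If a polynomial is positive on class $2k+1$ and negative on the other examples, then as a polynomial in $y$ it has a positive sum against $\psi$. So its degree is at least $n+1=\Omega(D)$.

\emph{Part 2.} Draw $\sigma_1,\dots,\sigma_{d'}$ independently and uniformly from $\{\pm1\}^{2k}$, and put $v_j=(\sigma_{lj})_{l\le d'}/\sqrt{d'}$. Independently, draw $y$ with probability $|\psi(y)|$. Given $\sigma$ and $y$, draw $\xi\in\{\pm1\}^{d'}$ with independent coordinates of means $\lambda\ip{\sigma_l}{y}\in[-1/R,1/R]$. Let $x(\xi)=\frac12(\xi/\sqrt{d'},1)$.

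For fixed $y$ and $j$, the signs $\sigma_{lj}\xi_l$ are independent over $l$ and have mean $\lambda y_j$. Let $b_\sigma$ be the probability, given $\sigma$, that $x(\xi)$ does not encode $y$. By Hoeffding's inequality,
\[
\E\,b_\sigma\le4k\,e^{-d'\gamma^2/2}\le R^{-(n+1)}.
\]
The last step holds for small $\gamma_0$, because $d'\gamma^2\ge1/(2\gamma)$, while $(n+1)\ln R=O(\gamma^{-2/5}\ln(2/\gamma))$ by~\eqref{eq:D}.

Write the Fourier expansion $\Phi(x(\xi))=\sum_{S\subseteq[d']}\hat\Phi_S\prod_{l\in S}\xi_l$. By Parseval's identity, $\sum_S\|\hat\Phi_S\|^2\le2$. We have
\[
V_\sigma:=\E\big[\operatorname{sgn}(\psi(y))\,\Phi(x(\xi))\bigm|\sigma\big]=\sum_S e_S(\sigma)\hat\Phi_S,
\qquad e_S(\sigma)=\sum_y\psi(y)\prod_{l\in S}\lambda\ip{\sigma_l}{y}.
\]
If $|S|\le n$, then $e_S=0$. Otherwise $|e_S|\le R^{-(n+1)}$. If $S\ne S'$, then $\E\,e_Se_{S'}=0$, because negating $\sigma_l$ for an index $l$ in exactly one of the two sets negates the product. Hence $\E\|V_\sigma\|^2\le2R^{-2(n+1)}$, and we can fix $\sigma$ with
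\[
\|V_\sigma\|+\sqrt2\,b_\sigma\le2\sqrt2\,R^{-(n+1)} .
\]
In particular $b_\sigma\le1/2$.

Take as examples all points $x(\xi)$ that encode some $y$ in the support of $\psi$. Suppose that their images have strong margin $\gamma'$, and let $w$ be the separating vector of class $2k+1$. Since $\|w\|\le1$,
\[
\|V_\sigma\|\ge\ip{w}{V_\sigma}\ge(1-b_\sigma)\gamma'/2-\sqrt2\,b_\sigma .
\]
Therefore $\gamma'\le12R^{-(n+1)}\le R^{-(n+1)/2}=e^{-\Omega(D\Delta)}$, using $R\ge144$.
\end{proof}

\subsection{Interleaved classes}\label{sec:inter}

Finally we drop (G3), so that the classes of a group may alternate along its direction. The exponent then becomes $\Theta(1/\gamma)$.

\begin{proposition}
Under (G1) and (G2) alone, the images under $\phi$ are strongly separable with margin $(K+2^{O(1/\gamma)})^{-1/2}$, and the expected number of mistakes is at most $K\cdot2^{O(1/\gamma)}$. There are such examples with $d=L=1$ and $K=2$ whose images have strong margin at most $4\cdot2^{-1/(2\gamma)}$.
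\end{proposition}

\begin{proof}
Let $Z$ be the set of positions of an occurring class $y$. The function $\min\{2,\operatorname{dist}(\cdot,Z)/\gamma\}$ is $(1/\gamma)$-Lipschitz. By Jackson's theorem~\cite{Riv}, some polynomial $q_0$ of degree $O(1/\gamma)$ approximates it within $1/4$ on $[-1,1]$. The Chebyshev coefficients of $q_0$ are at most $5$ in modulus. So by~\eqref{eq:hom}, $q(x)=q_0(\ip{u'_{g(y)}}{x})$ has $N(q)\le2^{O(1/\gamma)}$. We have $|q|\le1/4$ on class $y$, and $q\ge7/4$ on the rest of its group.

Take $P$ and $Q$ as in the proof of Theorem~\ref{thm:main}, but with $f_1=f_2=0$. Then $p_y=(1-q^2)Q-P$ satisfies~\eqref{eq:half}, and $N(p_y)\le2^{O(1/\gamma)}$ by~\eqref{eq:D}. The rest of the proofs of Theorem~\ref{thm:main} and Corollary~\ref{cor:main} applies unchanged.

For the converse, let $n=\lfloor1/\gamma\rfloor$ and label the points $-1+2\gamma j$, $0\le j\le n$, alternately. Let $\|w\|\le1$. In $\ip{w}{\phi(x)}=\sum_iw_i2^{-i/2}x^i$, the terms with $i\ge n$ sum to at most $2^{(1-n)/2}$ in modulus. The remaining polynomial has degree less than $n$, so it cannot alternate in sign at $n+1$ points. Hence $\gamma'/2\le2^{(1-n)/2}$.
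\end{proof}

\end{document}
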